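# Minimax Regret of Contextual Dependent Click Bandits for Every Termination Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in the dependent click model (DCM) with generalized linear attraction probabilities. The agent sees only clicks, and it knows the order of the termination probabilities but not their values. For lists of length $K$, dimension $d$ and horizon $n$, Liu, Li and Zhang stated a regret bound of $\tilde O(dK^{3/2}\sqrt n)$. Let $V_j$ be the sum of the $j$ largest termination probabilities, and let $\gamma_j=\sqrt{V_j\min\{V_j,1\}/j}\le 1$. We give a polynomial-time algorithm with regret $\tilde O(\max_j\gamma_j\sqrt{dn}+\gamma_K d\sqrt n)$, plus a term polylogarithmic in $n$. For large item sets, long horizons and links that allow small attraction probabilities, we prove a lower bound that matches up to logarithmic factors for every termination profile. It holds even if the agent knows the profile and observes the attraction of every displayed item.

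## 1 Introduction

A web recommender shows a ranked list and learns from the clicks that follow. It has to try uncertain items while keeping its current users satisfied. Bandit models measure this trade-off by the regret, which is the reward lost against the best list in each step.

In the cascade model, the user reads down the list and stops at her first click [2,3]. Regret in this model is well understood. Variance-aware analyses remove the growth in the list length $K$ [4], and a leading term of $\tilde O(d\sqrt n)$ is known for logistic attraction probabilities [5,6]. The regret can even fall with $K$ when all items are sufficiently attractive [7].

The dependent click model (DCM) allows several clicks [8]. After each click, the user leaves satisfied with a probability that depends on the position. Katariya et al. [9] introduced DCM bandits without features, assuming that the order of these termination probabilities is known. A multiplayer version appears in [10].

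The closest work to ours is that of Liu, Li and Zhang [1], who added changing contexts and a generalized linear model. Their main theorem states a regret of
$$\tilde O\big(p_v(k_\mu/c_\mu)\,dK^{3/2}\sqrt n\big),$$
where $p_v$ is the largest difference between consecutive termination probabilities, and $c_\mu,k_\mu$ bound the slope of the link from below and above. We know of no later improvement for this model. The ranking algorithm of [11] covers general click models, but it needs fixed features and a linear link, and its reward is the number of clicks.

The cascade analyses do not transfer, because the agent never sees the user leave. Data up to the first click may almost never reach the lower positions, even when those positions matter. Data up to the last click are biased: for $K=1$, they contain only positive examples. The proof in [1] treats the latter data as unbiased, so we compare with its stated bound and do not rely on that proof.

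This paper makes three contributions. First, we give an efficient algorithm whose leading regret term is at most $\tilde O(d\sqrt n)$, with no polynomial factor in $K$ or $1/c_\mu$. Second, we show that it adapts to the unknown termination profile. For termination probabilities $1/k$, the leading term is $\tilde O(\sqrt{dn}+d\sqrt{n/K})$. This is below the cascade rate, and it improves on [1] by a factor of order $K^2$ when $K\le d$. Third, we prove a matching lower bound for every profile.

## 2 Problem Formulation

There are $n\ge2$ steps and a ground set $E=[L]$ with $L\ge K$. At step $t$, the agent sees contexts $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$, and it displays $K$ distinct items. The user examines the positions $1,2,\dots$ in turn. She clicks an examined item $a$ with probability
$$\bar w_t(a)=\mu(\theta_*^\top x_{t,a}).$$
After a click at position $k$, she leaves satisfied with probability $\bar v_t(k)$. Otherwise she continues. The reward is 1 if she is satisfied and 0 if not. The agent observes only the clicks. Let $\mathcal C_t$ be the position of the last click, with $\mathcal C_t=0$ if there is none.

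The contexts and $\bar v_t$ may depend arbitrarily on the past. The history $\mathcal H_t$ consists of the past, the current contexts and $\bar v_t$. Given $\mathcal H_t$, all attraction and termination events are independent of each other and of the agent's randomization.

As in [1,9], the agent knows a permutation $\pi$ with $\bar v_t(\pi(1))\ge\dots\ge\bar v_t(\pi(K))$. We call position $\pi(i)$ *slot* $i$. Dropping $t$, write $v_i=\bar v_t(\pi(i))$ and $w_a=\bar w_t(a)$, and put $v_i=0$ for $i>K$. A list $A$ with item $a_i$ in slot $i$ has expected reward $1-Q(A)$, where
$$Q(A)=\prod_{i=1}^K(1-v_iw_{a_i}).$$
With $Q^*=\min_AQ(A)$, the pseudo-regret is $\mathcal R(n)=\mathbb E\sum_t(Q_t(A_t)-Q_t^*)$.

We use a logarithmic form of the prefix decomposition in [9]. Put $\psi_j(w)=\log\frac{1-v_{j+1}w}{1-v_jw}$. Then
$$-\log Q(A)=\sum_{j=1}^K\sum_{i\le j}\psi_j(w_{a_i}),\qquad \psi_j'(w)=\frac{v_j-v_{j+1}}{(1-v_jw)(1-v_{j+1}w)}\ge v_j-v_{j+1}.\tag{1}$$
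Hence an optimal list places the $i$-th largest attraction probability, denoted $w_i^*$, in slot $i$.

We assume $\|\theta_*\|_2\le S$ for a known $S\ge1$. The known link $\mu:[-S,S]\to(0,1)$ is twice continuously differentiable, with $\mu'\ge c_\mu>0$. Fix $M\ge1$ such that
$$\mu'\le M\mu(1-\mu),\qquad |\mu''|\le M\mu'.$$
Such an $M$ exists by compactness, and $M=1$ works for the logistic link. Compared with [1], we add a known norm bound, impose the slope condition on all of $[-S,S]$, and exclude the probabilities 0 and 1.

The following stability property is used throughout. For every $v\in[0,1]$,
$$\mu,\quad 1-\mu,\quad \mu',\quad 1-v\mu,\quad -\log(1-v\mu)\quad\text{change by a factor of at most }e^{M|z-z'|}\text{ from }z\text{ to }z'.\tag{2}$$
Indeed, each of these functions $f$ satisfies $|f'|\le Mf$. For the last two, use $1-\mu\le1-v\mu$ and $v\mu\le-\log(1-v\mu)$.

The termination profile enters our bounds through
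$$V_j=\sum_{i\le j}v_i,\qquad \gamma_j=\sqrt{\frac{V_j\min\{V_j,1\}}{j}},\qquad \Gamma=\max_{j\le K}\gamma_j,\qquad\gamma=\gamma_K .$$
If the profile varies with $t$, then $\Gamma$ and $\gamma$ denote deterministic upper bounds valid at all steps. The agent does not know them. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

## 3 Algorithm and Results

### 3.1 Algorithm

The algorithm sorts the items by estimated score and learns by exchanging pairs at random. Random exchanges are an established way to cancel position bias [12,13], and PairRank [14] restricts exploration to pairs of uncertain order. The choice of pairs below is what gives the optimal rate. Set
$$\Lambda=\log(5M^2S^2nK),\quad \beta=4\sqrt{d\Lambda},\quad \sigma=\frac{\beta}{\sqrt n},\quad \epsilon=\frac1M\min\Big\{\frac1{120\sqrt d\,\Lambda},\frac{\beta}{8\sqrt K}\Big\},$$
and $m=2\lceil\log_2K\rceil+2$. Note that $\Lambda>2$ and $m\lesssim\Lambda$.

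The agent keeps an estimate $\hat\theta_t$ and a matrix $H_t$. Within step $t$, write
$$\hat\theta=\hat\theta_{t-1},\quad H=H_{t-1},\quad \Delta=\hat\theta-\theta_*,\quad \hat z_a=\hat\theta^\top x_a,\quad z_a=\theta_*^\top x_a,\quad \hat w_a=\mu(\hat z_a).$$
Each step produces *records* $(\phi,r)$, consisting of a feature and a residual.

**Probes.** If some item has $\beta\|x_a\|_{H^{-1}}>\epsilon$, the agent shows it at position 1 and fills the other positions arbitrarily. It observes the click indicator $y$ of that item and records $\phi=c_\mu x_a$ and $r=y-\hat w_a$. All other steps are called *regular*.

**Pairs.** In a regular step, relabel the items so that $\hat z_1\ge\dots\ge\hat z_L$. The *base list* $A^0$ has item $i$ in slot $i$. For a pair $e=(a,b)$ with $a<b$, define
$$G_e=\hat z_a-\hat z_b,\qquad u_e=\beta\|x_a-x_b\|_{H^{-1}}\le2\epsilon,\qquad U_e=u_e-G_e.$$
The pair is *open* if $U_e\ge0$.

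Let $i_0$ be the slot displayed last, so that $\pi(i_0)=K$. Put $h=\max\{1,\lfloor K/2\rfloor\}\ge K/3$ and $F=\{h,\dots,K\}\setminus\{i_0\}$. The agent forms $m$ matchings, some of which may be empty.

- *Swaps.* For each $D\in\{1,2,4,\dots\}$ with $D<K$, split the pairs $(i,i+D)$ in $[K]$ into two matchings by the parity of $\lfloor(i-1)/D\rfloor$.
- *Ordinary challenges.* Go through $i\in F$ in decreasing order. Match $i$ with the item $b_i>K$ that maximizes $U_{(i,b)}$ among those not yet taken, if any remain.
- *The special challenge.* If $i_0\ge h$ and $L>K$, the last matching is the single pair $(i_0,b_{i_0})$, where $b_{i_0}$ maximizes $U_{(i_0,b)}$ over all $b>K$.

The agent draws one matching uniformly. Each open pair in it becomes *active* independently with probability $p_e$. Challenges have $p_e=1$. Swaps $e=(a,a+D)$ use inverse-gap weights, as in [15]:
$$p_e=\min\{1,\sigma_e/G_e\},\qquad \sigma_e=\frac{\sigma\sqrt{\hat w_a/D}}{\mu'(\hat z_a)},$$
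with $p_e=1$ if $G_e=0$. For each active pair, an independent fair coin decides whether its two items are exchanged. In a challenge, an exchange means that $b$ replaces $a$ in the list.

**Labels.** Let $k(e)$ be the earliest position belonging to an active pair $e=(a,b)$. The pair is recorded if $k(e)\le\mathcal C_t$. Its label is $y=1$ if, at that position, $a$ was shown and clicked or $b$ was shown and skipped. Otherwise $y=-1$.

Let $T(B)=1-\prod_{c\in B}(1-w_c)$. For a swap, let $B$ be the set of items other than $a,b$ that are displayed after $k(e)$. Define
$$Z_e(w)=\begin{cases}w_a+w_b&\text{for a click at }k(e),\\ 2-w_a-w_b&\text{for a skip in a challenge},\\ (1-w_a)T(B\cup\{b\})+(1-w_b)T(B\cup\{a\})&\text{for a skip in a swap}.\end{cases}$$
The record is
$$\phi=\frac{\mu'(\hat z_a)}{Z_e(\hat w)}(x_a-x_b),\qquad r=y-\phi^\top\hat\theta.\tag{3}$$

**Algorithm 1. Contextual DCM Bandits with Paired Exchanges**

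1. Initialize $\hat\theta_0=0$ and $H_0=S^{-2}I$.
2. For $t=1,\dots,n$:
   - If a probe is required, play it and form its record.
   - Otherwise draw a matching, activate pairs, toss their coins, play the resulting list, and form the records (3).
   - Summing over this step's records, set $H_t=H_{t-1}+\sum\phi\phi^\top$.
   - Let $\hat\theta_t$ be the projection of $\hat\theta_{t-1}+H_t^{-1}\sum\phi r$ onto $\{\|\theta\|_2\le S\}$ in the norm $\|\cdot\|_{H_t}$.

The update is an online Newton step [16], and the probes play the role of the warm-up in [17]. The first lemma shows that the termination probabilities cancel from the labels, as the baseline hazard does in Cox's partial likelihood [18].

**Lemma 1.** *In a regular step, condition on $\mathcal H_t$, the matching and its active pairs. Let $\mathcal G_k$ be generated by the coins of the pairs with $k(e)<k$, the clicks at positions up to $k$, and the event $\{\mathcal C_t\ge k\}$. These $\sigma$-fields increase with $k$. If $e=(a,b)$ is recorded at position $k$, its feature is $\mathcal G_k$-measurable, its label is $\mathcal G_{k+1}$-measurable, and*
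$$\mathbb E[y\mid\mathcal G_k]=\frac{w_a-w_b}{Z_e(w)}.$$

*Proof.* The event $\{\mathcal C_t\ge k\}$ is determined by the click at $k$ and the event $\{\mathcal C_t\ge k+1\}$. For a swap, the earlier coins determine which items precede $k$, and hence determine $B$. This gives the measurability claims.

Condition on the earlier coins, the earlier clicks, and the event that position $k$ is examined. The last event is implied by $\mathcal C_t\ge k$. Under this conditioning the coin of $e$ is still fair. Depending on whether $a$ or $b$ is shown at $k$, the outcomes that lead to a record have the following probabilities.

- A click has probability $w_a$ or $w_b$.
- In a challenge, a skip with some later click has probability $(1-w_a)\bar T$ or $(1-w_b)\bar T$. Here $\bar T$ is the probability that some later item is attractive, which does not depend on this coin.
- In a swap, a skip with some later click has probability $(1-w_a)T(B\cup\{b\})$ or $(1-w_b)T(B\cup\{a\})$. The second number minus the first equals $w_a-w_b$.

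Bayes' rule gives the formula in each case. ∎

We next collect some deterministic facts. Let $X_t=\sum\|\phi\|^2_{H_{t-1}^{-1}}$ and $\ell_t=\log(\det H_t/\det H_{t-1})$, so that $\ell_t\ge\log(1+X_t)$. Since $\hat w_b\le\hat w_a$, we always have $Z_e(\hat w)\ge\hat w_a(1-\hat w_a)$. The scalar in (3) is therefore at most $M$. Also $c_\mu\le1/2$. Thus every record has $\|\phi\|_2\le2M$, and the trace bound on the determinant gives
$$\sum_{t\le n}\ell_t\le d\Lambda.\tag{4}$$
In a regular step,
$$X_t\le K(2M\epsilon/\beta)^2\le\tfrac1{16},\qquad X_t\le2\ell_t.\tag{5}$$

Call step $t$ *accurate* if $\|\Delta\|_H\le\beta$. In an accurate regular step, all items and all pairs $e=(a,b)$ satisfy
$$|\hat z_a-z_a|\le\epsilon,\qquad z_b-z_a\le U_e\le u_e,\qquad |z_a-z_b|\le2u_e\ \text{ if $e$ is open}.\tag{6}$$
For each record, let $\xi=\phi^\top\Delta$ be its prediction error.

**Lemma 2.** *With probability at least $1-2/n$, for all $t\le n$,*
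$$\|\hat\theta_t-\theta_*\|_{H_t}^2+\frac14\sum_{\text{records up to step }t}\xi^2\le\beta^2.$$

*Proof.* Let $\eta$ be a label minus its conditional mean. Labels lie in $[-1,1]$, so $\eta$ is conditionally 1-sub-Gaussian. Put $Y_t=\|\sum\phi\eta\|^2_{H_t^{-1}}$, summing over the records of step $t$.

We use the Gaussian mixture argument of [19] within each step. For fixed $\lambda\in\mathbb R^d$, Lemma 1 gives
$$\mathbb E\Big[\exp\sum\big(\eta\,\phi^\top\lambda-\tfrac12(\phi^\top\lambda)^2\big)\,\Big|\,\mathcal H_t\Big]\le1.$$
The same holds in a probe. Integrating over $\lambda\sim N(0,H_{t-1}^{-1})$ yields $\mathbb E[e^{(Y_t-\ell_t)/2}\mid\mathcal H_t]\le1$. The product of $e^{\eta\xi/4-\xi^2/32}$ over the records is also a supermartingale. By Ville's inequality, with probability at least $1-2/n$, for all $t$,
$$\sum_{s\le t}Y_s\le d\Lambda+2\log n,\qquad 2\sum\eta\xi\le\frac14\sum\xi^2+8\log n,\tag{7}$$
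where the last two sums cover all records up to step $t$.

Assume (7) and argue by induction on $t$. Put $\Phi_t=\|\hat\theta_t-\theta_*\|_{H_t}^2$, so $\Phi_0\le1$. The induction hypothesis makes steps $1,\dots,t$ accurate. Projection does not increase the distance to $\theta_*$, so
$$\Phi_t-\Phi_{t-1}\le\sum(\xi^2+2r\xi)+\Big\|\sum\phi r\Big\|^2_{H_t^{-1}}.\tag{8}$$
We claim that
$$\Phi_t-\Phi_{t-1}\le-\frac12\sum\xi^2+2\sum\eta\xi+\ell_t+2Y_t.\tag{9}$$

In a probe, $\mu'\ge c_\mu$ gives $r\xi\le\eta\xi-\xi^2$. The last term of (8) is at most $X_t/(1+X_t)\le\ell_t$. So (9) holds.

In a regular step, Lemma 1 and the mean value theorem show that a label has conditional mean $\kappa\phi^\top\theta_*$, where
$$\kappa=\frac{\mu'(z)}{\mu'(\hat z_a)}\cdot\frac{Z_e(\hat w)}{Z_e(w)}\quad\text{for some }z\text{ with }|z-\hat z_a|\le3\epsilon.$$
The function $T(B)$ is nondecreasing in each attraction probability. Multiplying all of them by $c\le1$ multiplies $T(B)$ by at least $c$, as one sees by keeping each attractive item independently with probability $c$. By (2), the ratio of the two $Z_e$ therefore lies in $[e^{-2M\epsilon},e^{2M\epsilon}]$. Hence $|\log\kappa|\le5M\epsilon$ and $|\kappa-1|\le6M\epsilon$.

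Thus $r=\eta+\zeta-\xi$ with $\zeta=(\kappa-1)\phi^\top\theta_*$. Because the pair is open, (6) gives $|\phi^\top\theta_*|\le2\beta\|\phi\|_{H^{-1}}$. Since $M\epsilon\beta\le1/(30\sqrt\Lambda)$, (5) gives
$$5\sum\zeta^2\le720(M\epsilon\beta)^2X_t\le\ell_t.$$
By Cauchy–Schwarz and (5), the last term of (8) is at most $2Y_t+\frac14\sum(\zeta^2+\xi^2)$. Moreover, $\xi^2+2r\xi\le-\frac34\xi^2+2\eta\xi+4\zeta^2$. These bounds prove (9).

Summing (9) and using (4) and (7) gives $\Phi_t+\frac14\sum\xi^2\le1+3d\Lambda+12\log n\le\beta^2$. ∎

### 3.2 Results

**Theorem 1.** *There is an absolute constant $C$ such that, on every instance of Section 2, Algorithm 1 satisfies*
$$\mathcal R(n)\le C\Lambda^{5/2}\Big(\Gamma\sqrt{dn}+\gamma\,d\sqrt n\Big)+C\Big(\frac M{c_\mu}\Big)^2d\Lambda\,(d^2\Lambda^3+K).$$

Since $\gamma_j\le v_1\sqrt j$ and $v_1\le Kp_v$, we have $\gamma\le\Gamma\le\min\{1,p_vK^{3/2}\}$. Up to logarithms, the leading term is therefore never larger than the bound in [1]. The table gives examples, omitting logarithms and the additional factor $k_\mu/c_\mu$ in [1].

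| Termination profile | Bound stated in [1] | Leading term of Theorem 1 |
|---|---|---|
| $v_k=\nu$ for all $k$ | $\nu K^{3/2}d\sqrt n$ | $d\sqrt{n\nu\min\{1,K\nu\}}$ |
| $v_k=k^{-s}$, fixed $0<s<1$ | $K^{3/2}d\sqrt n$ | $\sqrt{dn}+d\sqrt{n/K^s}$ |
| $v_k=1/k$ | $K^{3/2}d\sqrt n$ | $\sqrt{dn}+d\sqrt{n/K}$ |

*Proof.* Fix an accurate regular step and condition on $\mathcal H_t$. Define
$$I_t=\mathbb E\Big[\sum\xi^2\,\Big|\,\mathcal H_t\Big],\qquad J_t=\beta^2\,\mathbb E[X_t\mid\mathcal H_t].$$
We bound the regret of the step in terms of these two quantities.

Let $z_j^*$ be the $j$-th largest true score. By (6), $|z_j^*-\hat z_j|\le\epsilon$. Only open pairs are exchanged, so every list $A$ that can be played satisfies $|z_{a_i}-z_i^*|\le4\epsilon$. Then (2) gives
$$-\log Q(A)\ge e^{-4M\epsilon}(-\log Q^*).$$
If $Q^*\le n^{-2}$, the regret of the step is at most $Q(A)\le1/n$. Assume from now on that $Q^*>n^{-2}$. Then $\log(Q(A)/Q^*)\le8M\epsilon\log n\le1$, and hence $Q(A)-Q^*\le2Q^*\log(Q(A)/Q^*)$.

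For each $j\in[K]$, put
$$\rho_j(A)=\sum_{i\le j}(z_i^*-z_{a_i}),\quad \alpha_j=\frac{v_j-v_{j+1}}{1-v_{j+1}w_j^*},\quad \chi_j=\frac{Q^*}{1-v_jw_j^*}\le1,\quad \lambda_j=\frac{\sqrt{w_j^*}}{\mu'(z_j^*)}.$$
Fix a set of $j$ items with the largest true scores, called the true top $j$. An item in the first $j$ slots of $A$ but outside the true top $j$ has score in $[z_j^*-4\epsilon,z_j^*]$. An item of the true top $j$ that is missing from these slots has estimated score at most $\hat z_j+2\epsilon$, so its score lies in $[z_j^*,z_j^*+4\epsilon]$. Pair the items of these two kinds and apply the mean value theorem to $\psi_j\circ\mu$. Since $Q^*\psi_j'(w_j^*)=\alpha_j\chi_j$, (1) and (2) yield
$$Q(A)-Q^*\lesssim\sum_{j=1}^K\alpha_j\chi_j\,\mu'(z_j^*)\,\rho_j(A).\tag{10}$$

Let $\mathcal P_j$ be the set of open pairs $(a,b)$ in the $m$ matchings with $|\hat z_a-\hat z_j|\le2\epsilon$, leaving out the special challenge if $i_0>j$. Put $\delta_e=|(x_a-x_b)^\top\Delta|$ and
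$$\mathcal A_j=\sum_{e\in\mathcal P_j}p_e\delta_e^2,\qquad\mathcal B_j=\sum_{e\in\mathcal P_j}p_eu_e^2.$$
The next lemma shows that these pairs are observed often enough.

**Lemma 3.** $\mathcal A_j\lesssim m\lambda_j^2I_t/\chi_j$ *and* $\mathcal B_j\lesssim m\lambda_j^2J_t/\chi_j$.

*Proof.* Let $e=(a,b)\in\mathcal P_j$ and $w=w_j^*$. The scores $\hat z_a,z_a,z_b$ are within $6\epsilon$ of $z_j^*$, so by (2) we may replace them by $z_j^*$ at the cost of constants. The pair is active with probability $p_e/m$, and $Z_e(\hat w)\asymp Z_e$, where $Z_e$ denotes the value at the true probabilities. By (3), both claims follow from
$$\mathbb E\big[\mathbf 1\{e\text{ is recorded}\}/Z_e^2\,\big|\,e\text{ is active}\big]\gtrsim\chi_j/w.\tag{11}$$

Condition as in the proof of Lemma 1, so that position $k(e)$ is examined.

- A click has probability $Z_e/2$, and contributes $\gtrsim1/w$.
- A recorded skip in a swap has probability $Z_e/2$, with $Z_e\le2-w_a-w_b$. It contributes $\gtrsim1/(1-w)$.
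- In an ordinary challenge, item $i_0$ is displayed later, and $\hat z_{i_0}\ge\hat z_b$. Hence $\bar T\ge w_{i_0}\gtrsim w$, and a recorded skip contributes $\gtrsim w/(1-w)$.

Now $1/w+w/(1-w)\ge\frac{3}{4w(1-w)}$. Every position of every list $A$ is examined with probability at least $Q(A)\ge Q^*$. Since $Q^*/(1-w)\ge\chi_j$, this proves (11) for swaps and ordinary challenges.

In the special challenge, the last position is examined with probability $Q(A^0)/(1-v_{i_0}w_{i_0})$. This is $\gtrsim\chi_j$, because $i_0\le j$. The click contribution alone then gives (11). ∎

The main combinatorial step charges the loss of each prefix to these pairs.

**Lemma 4.** *With $\tau=\sigma\lambda_j/\sqrt j$,*
$$\mathbb E\rho_j(A_t)\lesssim mj\tau+\mathcal A_j/\tau+j\sqrt{\mathcal B_j/K}.$$

*Proof.* A swap of length $D$ in $\mathcal P_j$ has $\sigma_e\asymp\tau\sqrt{j/D}$. Let $W$ be the sum of $u_e$ over the challenges in $\mathcal P_j$. There are at most $K$ of them, so $W\le\sqrt{K\mathcal B_j}$. It suffices to prove the bound with $(j/K)W$ as its last term.

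*The cost of exchanges.* Only open pairs with $a\le j<b$ change $\rho_j$, and all of them belong to $\mathcal P_j$. Summing over these pairs,
$$\mathbb E\rho_j(A_t)-\rho_j(A^0)=\frac1{2m}\sum p_e(z_a-z_b).$$
The sum has at most $\min\{j,D\}$ swaps of each length $D$. Each satisfies
$$p_e(z_a-z_b)\le p_eG_e+p_e\delta_e\le\sigma_e+\tau+p_e\delta_e^2/\tau.$$
So the swaps contribute $\lesssim j\tau+\mathcal A_j/\tau$. Challenges occur in the sum only if $j\ge h\ge K/3$. By (6), they contribute $\lesssim(j/K)W$.

*The loss of the base list.* Call $a\le j$ a source if it is outside the true top $j$, and call $b>j$ a target if it is inside. Pair sources with targets arbitrarily, so that $\rho_j(A^0)=\sum(z_b-z_a)$. By (6), sources have $\hat z_a\le\hat z_j+2\epsilon$ and targets have $\hat z_b\ge\hat z_j-2\epsilon$. Every label between a source and its target thus has estimated score within $2\epsilon$ of $\hat z_j$.

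Give each source–target pair $(a,b)$ an endpoint $c\in\{a,\dots,K\}$ by the first rule that applies.

1. If $b\le K$, take $c=b$.
2. If $b=b_i$ for some $i\in F$ with $i\ge a$, take $c=i$.
3. If $a\ge h$, take $c=a$.
4. Otherwise, draw $c$ uniformly from $F$. In this case $K\ge4$ and $|F|\ge K/2\ge h$.

In cases 3 and 4, item $b$ was available when $b_c$ was chosen. Therefore
$$z_b-z_c\le U_{(c,b)}\le U_{(c,b_c)}\le u_{(c,b_c)}\mathbf 1\{(c,b_c)\text{ is open}\}.$$
If this challenge is open, it belongs to $\mathcal P_j$; the special one is used only when $i_0=a\le j$. Case 3 uses each challenge at most once and requires $j\ge K/3$. Case 4 uses each at most $2j/K$ times in expectation. So the terms $z_b-z_c$ of these two cases total at most $5(j/K)W$ in expectation.

We connect $a$ to $c$ through a random intermediate point, as in Valiant's routing scheme [20]. Draw $y$ uniformly from $\{a,\dots,c\}$. Walk from $a$ to $y$ by adding the powers of two in the binary expansion of $y-a$, smallest first. Then walk to $c$ by adding those of $c-y$, largest first. Every step of this path is a swap pair. In case 2, append the challenge $(c,b)$. Each path has at most $m$ pairs, and each challenge is appended at most once.

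The first leg uses $(i,i+D)$ only if $0\le i-a<D$ and $y-a\equiv i-a+D\pmod{2D}$. Such values of $y-a$ are at least $D$ and are spaced $2D$ apart, so their total probability is at most $1/D$. By symmetry, the second leg uses this pair with probability at most $1/D$, and only if $0\le c-(i+D)<D$.

There are at most $j$ paths, and their sources are distinct. Each slot is the endpoint of at most one path in expectation from each of cases 1, 2 and 4, and the paths of case 3 are empty. Hence
$$\text{a swap of length $D$ is used at most }4\min\{1,j/D\}\text{ times in expectation.}\tag{12}$$

For a pair $e=(i,i')$ on a path, let $g_e=\max\{z_{i'}-z_i,0\}$. The increase in true score along a path is at most the sum of its $g_e$. If $g_e>0$, then $e$ is open by (6), so $e\in\mathcal P_j$, and $\delta_e=g_e+G_e$. There are two possibilities.

- If $p_e=1$, then $g_e\le\tau+p_e\delta_e^2/\tau$.
- If $p_e<1$, then $p_e\delta_e^2=\sigma_e(g_e+G_e)^2/G_e\ge\sigma_eg_e$. So $g_e\lesssim\sqrt{D/j}\;p_e\delta_e^2/\tau$.

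Since $\min\{1,j/D\}\max\{1,\sqrt{D/j}\}\le1$, (12) shows that the expected sum of $g_e$ over all paths is $\lesssim mj\tau+\mathcal A_j/\tau$. ∎

Substituting Lemmas 3 and 4 into (10), and using $\chi_j\le1$, we obtain
$$\mathbb E[Q(A_t)-Q^*]\lesssim m\Big(\sigma+\frac{I_t}\sigma\Big)\sum_j\alpha_j\sqrt{jw_j^*}+\sqrt{\frac{mJ_t}K}\sum_jj\alpha_j\sqrt{w_j^*}.\tag{13}$$
The two sums are controlled by the termination profile.

**Lemma 5.** *If $Q^*>n^{-2}$, then $\sum_j\alpha_j\sqrt{jw_j^*}\lesssim\Lambda\Gamma$ and $\sum_jj\alpha_j\sqrt{w_j^*}\lesssim\Lambda\gamma\sqrt K$.*

*Proof.* The inequality $\log x\ge1-1/x$ gives $\psi_j(w_j^*)\ge\alpha_jw_j^*$. Since $\psi_j$ is nondecreasing, (1) yields
$$\sum_jj\alpha_jw_j^*\le-\log Q^*\le2\Lambda.\tag{14}$$

First consider the indices with $v_{j+1}w_j^*>1/2$. For them $w_j^*>1/2$ and $v_1>1/2$. By (14), they contribute at most $6\Lambda v_1$ to either sum. This suffices, since $v_1\le\Gamma$ and $v_1\le\gamma\sqrt K$.

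Restrict all sums to the remaining indices, for which $\alpha_j\le2(v_j-v_{j+1})$. Then $\sum j\alpha_j\le2V_K$. Cauchy–Schwarz and (14) give
$$\sum j\alpha_j\sqrt{w_j^*}\le\sqrt{2V_K\min\{2V_K,2\Lambda\}}\le2\gamma\sqrt{\Lambda K}.$$

For the other sum, split the indices into blocks $[i,2i)$ with $i=1,2,4,\dots\le K$. Let $s_i$ be the sum of $j\alpha_jw_j^*$ over a block. Within the block, $\sum\alpha_j\le2v_i\le2V_i/i$. Thus $s_i\le4V_i$, and so $s_i\le\min\{V_i,1\}\max\{4,s_i\}$. By Cauchy–Schwarz, the block contributes at most
$$\sqrt{2V_is_i/i}\le\gamma_i(4+s_i).$$
There are at most $m$ blocks, and $\sum_is_i\le2\Lambda$ by (14). ∎

By (13) and Lemma 5, every accurate regular step has conditional regret
$$\lesssim\frac1n+\Lambda^2\Gamma\Big(\sigma+\frac{I_t}\sigma\Big)+\Lambda^{3/2}\gamma\sqrt{J_t}.$$
Let $\mathcal T$ be the set of these steps. Membership of $t$ in $\mathcal T$ is determined by $\mathcal H_t$. In each such step, $\sum\xi^2\le\beta^2X_t\le\beta^2/16$. Lemma 2, (4) and (5) therefore give
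$$\mathbb E\sum_{t\in\mathcal T}I_t\le4\beta^2+\frac2n\cdot\frac{n\beta^2}{16}\le5\beta^2,\qquad\mathbb E\sum_{t\in\mathcal T}J_t\le2\beta^2d\Lambda.$$
By Cauchy–Schwarz and $\sigma=\beta/\sqrt n$, the expected regret over $\mathcal T$ is
$$\lesssim1+\Lambda^2\Gamma\beta\sqrt n+\Lambda^{3/2}\gamma\beta\sqrt{nd\Lambda}\ \lesssim\ 1+\Lambda^{5/2}\big(\Gamma\sqrt{dn}+\gamma d\sqrt n\big).$$

Inaccurate steps contribute at most 2 in expectation, by Lemma 2. Each probe costs at most 1 and has $\ell_t\ge\frac12(c_\mu\epsilon/\beta)^2$. By (4), the number of probes is at most
$$2d\Lambda\Big(\frac{\beta}{c_\mu\epsilon}\Big)^2\lesssim\Big(\frac M{c_\mu}\Big)^2d\Lambda(d^2\Lambda^3+K).$$
Adding the three contributions proves Theorem 1. ∎

### 3.3 Computational Cost

Only $\hat\theta_t$ and $H_t$ are stored between steps. Once the vectors $H^{-1}x_a$ are computed, each $U_e$ costs $O(d)$. A step therefore takes $O(Ld^2+L\log L+KLd)$ operations and one projection. The projection needs one eigendecomposition of a $d\times d$ matrix and a one-dimensional root search.

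## 4 Lower Bound

Both leading terms of Theorem 1 are necessary. The proof adapts the standard hypercube [21] and two-action [22] constructions for linear bandits. As in [4], the hard instances have small attraction probabilities.

**Theorem 2.** *Fix any $\bar v\in[0,1]^K$, and let $\bar V=\max\{1,V_K\}$. Suppose that $d\ge2$, $L\ge K2^{d-1}$ and $n\ge d^3(M/c_\mu)^2$, and that $\mu([-S/2,S/2])$ contains $[1/(8\bar V),1/4]$. Then for every algorithm there is an instance with $\bar v_t=\bar v$ and a deterministic context sequence on which*
$$\mathcal R(n)\gtrsim\frac{\Gamma\sqrt{dn}}{\log(2K)}+\gamma\,d\sqrt n.$$
*This holds even if the algorithm knows $\bar v$ and observes the attraction and termination events at all $K$ positions.*

For the logistic link, the range condition holds whenever $S\ge2\log(8\bar V)$.

*Proof.* Put $q=d-1$. Given $j\in[K]$ and $N\ge n/q$, both chosen below, define
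$$p=\frac1{4\max\{1,V_j\}},\qquad z_0=\mu^{-1}(p),\qquad\omega=\frac{\sqrt{p/N}}{16\mu'(z_0)}.$$
The condition on $n$ ensures $Mq\omega\le1/2$.

For $s\in\{\pm1\}^q$, let $\theta_s=(S/\sqrt2,\sqrt{2q}\,\omega s)$. An item of type $(z,u)$, with $|z|\le S/2$ and $u\in\{-1,0,1\}^q$, has context $(\sqrt2z/S,\ u/\sqrt{2q})$. All norm bounds hold, and the score of the item is $z+\omega\,u^\top s$.

We use items of types $(z_0,u)$. We pad the ground set with fillers, which have $u=0$ and attraction probability $1/(8\bar V)\le p/2$. By (2), scores within $q\omega$ of $z_0$ have $\mu\in[p/2,2p]$ and $\mu'\in[\mu'(z_0)/2,2\mu'(z_0)]$.

Flipping one coordinate of $s$ changes an attraction probability by at most $4\mu'(z_0)\omega$. The Bernoulli divergence satisfies $\mathrm{KL}(w\|w')\le(w-w')^2/(w'(1-w'))$, so each affected observation contributes at most $1/(4N)$. In both constructions, at most $N$ observations depend on any one coordinate. By the chain rule and Pinsker's inequality, the laws of the interaction under two neighboring sign vectors have total variation distance at most $1/2$.

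In both constructions, all attraction probabilities are at most $1/2$, and $\sum_iv_iw_i^*\le2pV_{2j}+1/8\le9/8$. Hence $Q^*\ge e^{-9/4}$, and (1) gives
$$Q(A)-Q^*\ge Q^*\log\frac{Q(A)}{Q^*}\gtrsim\sum_iv_i(w_i^*-w_{a_i}).\tag{15}$$

*Selecting the items.* Take $j=K$ and $N=nK$. In every step, offer $K$ copies of $(z_0,u)$ for each $u\in\{\pm1\}^q$. An item in slot $i$ adds at least $v_i\mu'(z_0)\omega$ to the sum in (15) for each coordinate on which $u$ and $s$ differ. Draw $s$ uniformly. By the total variation bound, for each step, slot and coordinate, they differ with probability at least $1/4$. The average regret is therefore
$$\gtrsim nqV_K\sqrt{p/N}\gtrsim\gamma\,d\sqrt n.$$

*Ordering the items.* Take any $j\in[K]$ and $N=2j\lceil n/q\rceil$. Cycle through the coordinates $l\in[q]$. In a step with coordinate $l$, offer $j$ copies each of $(z_0,e_l)$ and $(z_0,-e_l)$, where $e_l$ is the $l$-th unit vector. Put $w_\pm=\mu(z_0\pm\omega)$.

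Under either sign of $s_l$, the optimal list places probability $w_+$ in the slots $i\le j$, probability $w_-$ in the slots $j<i\le2j$, and fillers in the others. Averaged over the two signs, each of the $2j$ items has probability $(w_++w_-)/2$. For any fixed list, the sums in (15) under the two signs thus add up to at least
$$2\Big(w_+V_j+w_-(V_{2j}-V_j)-\frac{w_++w_-}2V_{2j}\Big)=(w_+-w_-)(2V_j-V_{2j}).$$
Both sums are nonnegative, and $w_+-w_-\gtrsim\sqrt{p/N}$. By the total variation bound, the average regret under uniform $s$ is $\gtrsim\nu_j\sqrt{dn}$, where
$$\nu_j=\frac{2V_j-V_{2j}}{\sqrt{j\max\{1,V_j\}}}.$$

It remains to choose $j$. The sequence $c_j=\sqrt{j/\max\{1,V_j\}}$ is nondecreasing, because $V_j/j$ is nonincreasing. Therefore
$$\gamma_j=\frac{V_j}jc_j=\frac{\nu_j}2+\frac{V_{2j}}{2j}c_j\le\frac{\nu_j}2+\gamma_{2j}.$$
For $j\ge K$, we have $\gamma_j\le\gamma_K=\nu_K$. Iterating gives $\Gamma\le(1+\lceil\log_2K\rceil/2)\max_{j\le K}\nu_j$. Choose the maximizing $j$. The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

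## 5 Conclusion

Under the conditions of Theorem 2, once $n$ exceeds a polynomial in $d$, $K$, $M/c_\mu$ and $1/\gamma$, the minimax regret of contextual DCM bandits is
$$\tilde\Theta\Big(\max_{j\le K}\gamma_j\sqrt{dn}+\gamma_K\,d\sqrt n\Big).$$
The first term is the cost of ordering the displayed items, and the second is the cost of selecting them. One efficient algorithm attains this rate for all profiles, so hidden exits and unknown termination probabilities cost only logarithmic factors in this regime.

The upper bound holds for every $L$ and $n$, but we do not claim that it is tight for small item sets or short horizons. In particular, its additive term is larger than the one known for logistic cascades [6]. Reducing that term, and evaluating the algorithm empirically, are left open.
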